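# REACT TREND ESTIMATION IN STATIONARY NOISE: HOW MANY REPLICATES ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trend of length $p$ is observed $n$ times in stationary Gaussian noise. The covariance matrix is an unknown Toeplitz matrix with eigenvalues in a known interval $[1,K]$, where $K$ lies between two fixed positive powers of $p$. Under Mahalanobis loss and bounded signal-to-noise ratio, we ask when an estimator can asymptotically match the monotone shrinkage oracle of Beran's REACT theory. This is possible in every orthonormal basis if $n\ge K^{1/2}\log^3p$ or $n\ge(1/2+\epsilon)p$. It is impossible for any estimator, already in the orthogonal polynomial basis, if $n=o(K^{1/2})$ and $n\le(1/2-\epsilon)p$. The number of replicates needed to cover all bases is therefore $\min(K^{1/2},p/2)$ up to a logarithmic factor, and the threshold $p/2$ is sharp when $K/p^2\to\infty$.

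## 1. INTRODUCTION

Shrinkage in a well-chosen basis can estimate a trend far better than the sample mean does. Beran [2] showed that this gain survives an unknown noise covariance, provided the number of replicates is large compared with the squared length of the trend. He suggested that time-series structure might relax this requirement. This paper determines how far it can be relaxed for stationary noise whose condition number grows polynomially.

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors. The risk $R(\hat\mu,\mu,\Sigma)$ is the expectation of the loss
$$L(\hat\mu,\mu,\Sigma)=(n/p)(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu),\tag{1}$$
so the sample mean $\bar x$ has risk 1. Given an orthogonal matrix $U$, put $\xi=n^{1/2}U'\Sigma^{-1/2}\mu$, where the square root is symmetric. Let $\mathcal F_M$ be the set of nonincreasing vectors with entries in $[0,1]$. Writing ave for the average of coordinates, define
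$$\rho(f,\xi^2)=\operatorname{ave}[f^2+(1-f)^2\xi^2],\qquad \tau_M(\xi^2)=\min_{f\in\mathcal F_M}\rho(f,\xi^2).\tag{2}$$
The *oracle risk* $\tau_M(\xi^2)$ is the smallest risk among the rules $\Sigma^{1/2}U\operatorname{diag}(f)U'\Sigma^{-1/2}\bar x$ with $f\in\mathcal F_M$.

The REACT estimator of [2] attains this risk asymptotically, for every $U$, under a consistency assumption called Condition C. That condition requires $\Sigma^{-1/2}\hat\Sigma^{1/2}-I$ to vanish in mean squared Frobenius norm. The sample covariance matrix satisfies it when $p^2/n\to0$. Even for stationary noise, it cannot hold uniformly unless $p/n\to0$. Indeed, circulant matrices with spectrum in $[1,2]$ have about $p/2$ free eigenvalues, each contributing a squared error of order at least $1/n$.

Let $\mathcal T_k(K)$ denote the real symmetric Toeplitz matrices of order $k$ with eigenvalues in $[1,K]$. For fixed $r>0$, put
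$$\Theta=\{(\mu,\Sigma):\Sigma\in\mathcal T_p(K),\ \operatorname{ave}(\xi^2)\le r\},\qquad \Delta(U)=\inf_{\hat\mu}\sup_\Theta\,[R(\hat\mu,\mu,\Sigma)-\tau_M(\xi^2)].\tag{3}$$
All limits are taken as $p\to\infty$, with $n$ and $K$ depending on $p$. Throughout, we assume that for some fixed $A\ge1$,
$$p^{1/A}\le K\le p^A.\tag{4}$$

We will prove that $\limsup\,\sup_U\Delta(U)\le0$ if, for some fixed $\epsilon>0$,
$$n\ge\min\{K^{1/2}\log^3p,\ (1/2+\epsilon)p\}.\tag{5}$$
In the other direction, let $U_{\rm pol}$ be the basis of orthonormal polynomials on $\{1,\dots,p\}$, ordered by degree. The case study in [2] builds its basis from these polynomials. If
$$n/K^{1/2}\to0\quad\text{and}\quad\limsup n/p\le\gamma<1/2,\tag{6}$$
then $\liminf\Delta(U_{\rm pol})\ge(1/2-\gamma)\,r/(r+\pi^2)$.

The closest earlier work besides [2] concerns the covariance matrix itself. Cai, Ren and Zhou [4] and Klockmann and Krivobokova [10] obtain spectral-norm rates for Toeplitz matrices under smoothness assumptions. Krivobokova et al. [11] estimate a smooth trend together with the autocovariances. Without smoothness, Eldar et al. [6] attain spectral-norm error $\lambda\|\Sigma\|$ from about $\lambda^{-2}$ replicates, up to logarithms. Their bound guarantees small relative error on $\mathcal T_p(K)$ only when $n$ exceeds $K^2$. We know of no earlier bound for trend estimation at the scale $K^{1/2}$, in either direction.

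Section 2 constructs the example behind the lower bound. Section 3 states the theorems and defines the estimator. Its main ingredient is a deterministic result: a leading block of $\Sigma$ determines the whitening transformation outside a known subspace of dimension $o(p)$. Section 4 gives proofs.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The leading $k\times k$ block of $G$ is $G_{[k]}$, and $[F]_0$ is the matrix $F$ padded with zeros to order $p$. Positive constants $c,C$ depend at most on $A,\epsilon,r$, and $p$ is always assumed large. Put $\theta=n^{1/2}\mu$. An orthogonal transformation of the replicates produces independent vectors
$$y_0=n^{1/2}\bar x\sim N_p(\theta,\Sigma),\qquad y_1,\dots,y_{n-1}\sim N_p(0,\Sigma).$$
We call the last $n-1$ of these the *residuals*.

## 2. A NEARLY SINGULAR AUTOREGRESSION

In this section and in the proof of Theorem 1, let
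$$m=\lceil pK^{-1/2}\rceil,\qquad q=p-m,\qquad\sigma^2=15/K,\qquad\kappa=(1-\sigma^2)^{1/2}.\tag{7}$$
Let $\alpha\in R^d$ be indexed by the lags $m\le j<q/2$, so that $d=(1/2+o(1))p$. Put $a(z)=1+\sum_j\alpha_jz^j$. We consider a set of vectors $\alpha$ on which, uniformly,
$$\max_{|z|\le1}|a(z)-1|\to0.\tag{8}$$

*The noise.* Let $\Gamma_\alpha$ be the $q\times q$ Toeplitz matrix with symbol $|a|^{-2}$. Then $\|\Gamma_\alpha-I\|\to0$. One step of the Levinson recursion, with reflection coefficient $\kappa$, extends $\Gamma_\alpha$ to the covariance of a stationary autoregression with polynomial $a(z)+\kappa z^qa(1/z)$ and innovation variance $\sigma^2$. Let $\Sigma_\alpha$ be the covariance matrix of $p$ consecutive values of this process.

Its symbol is at least $\sigma^2/5$, and $\|\Sigma_\alpha\|\le2\|\Gamma_\alpha\|\le3$ because $m\le q$. Hence $(5/\sigma^2)\Sigma_\alpha\in\mathcal T_p(K)$. Rescaling the data changes neither the loss nor $\xi$, so we work with $\Sigma_\alpha$ itself.

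For $x\in R^p$, let $x^\circ$ consist of the first $q$ coordinates. Define an $m\times d$ matrix $W(x^\circ)$ and an $m\times p$ innovation matrix $\Lambda_\alpha$ by
$$W(x^\circ)_{tj}=x_{q+t-j}+\kappa x_{t+j},\qquad(\Lambda_\alpha x)_t=x_{q+t}+\kappa x_t+(W(x^\circ)\alpha)_t.\tag{9}$$
For fixed $t$, the $2d$ coordinates that occur in row $t$ of $W$ are distinct, and all belong to $x^\circ$. Under $N_p(0,\Sigma_\alpha)$, the vector $\Lambda_\alpha x$ is $N_m(0,\sigma^2I)$ and independent of $x^\circ$. Thus
$$x'\Sigma_\alpha^{-1}x=x^{\circ\prime}\Gamma_\alpha^{-1}x^\circ+\sigma^{-2}|\Lambda_\alpha x|^2.\tag{10}$$

*The trend.* Take $\theta=(0,\beta)$, where $\beta\in R^m$ and $|\beta|^2\le r\sigma^2p$. Then $\Lambda_\alpha\theta=\beta$, and (10) gives $\operatorname{ave}(\xi^2)\le r$.

*Economy of the polynomial basis.* By (8), $\|\Lambda_\alpha-\Lambda_0\|\to0$. It follows from (10) that $\|\sigma^2\Sigma_\alpha^{-1}-\Lambda_0'\Lambda_0\|\to0$. Since $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices, $\Sigma_\alpha^{-1/2}\theta$ lies within $o(p^{1/2})$ of
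$$v=\sigma^{-1}(\Lambda_0'\Lambda_0)^{1/2}\theta.$$
This vector is supported on the first $m$ and last $m$ coordinates, and $|v|^2\le2rp$.

The columns $u_1,\dots,u_p$ of $U_{\rm pol}$ satisfy the classical identity
$$\sum_{t=1}^{p-1}t(p-t)(v_{t+1}-v_t)^2=\sum_{k=0}^{p-1}k(k+1)(u_{k+1}'v)^2.\tag{11}$$
To see this, note that the symmetric operator associated with the left side sends $t^k$ to $k(k+1)t^k$ plus terms of lower degree. For our $v$, the left side is at most $4mp|v|^2$. Degrees of at least $p(m/p)^{1/4}$ therefore carry at most a fraction $4(m/p)^{1/2}$ of $|v|^2$. Taking $f$ to be the indicator of the lower degrees gives
$$\tau_M(\xi^2)\to0\quad\text{uniformly in }\alpha,\beta.\tag{12}$$

The difficulty for a statistician is that a change in $\alpha$ can imitate $\beta$. The innovations supply $nm$ almost exact equations for about $p/2$ coefficients. Under (6), a positive fraction of the directions in $\alpha$ remain undetermined by them.

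Singular Toeplitz matrices whose range contains the sample also underlie the nonexistence of maximum likelihood estimates studied by Fuhrmann and Miller [7]. A random null direction is used for private estimation with unrestricted covariance in [8].

## 3. ATTAINING THE ORACLE RISK

**3.1. Too Few Replicates.** The example separates the oracle from every estimator.

**Theorem 1.** *Assume (4) and (6), and let $U=U_{\rm pol}$. For every $r>0$ there are sets $\Theta_0\subset\Theta$ such that $\sup_{\Theta_0}\tau_M(\xi^2)\to0$, whereas*
$$\liminf_{p\to\infty}\ \inf_{\hat\mu}\ \sup_{\Theta_0}R(\hat\mu,\mu,\Sigma)\ \ge\ \Big(\frac12-\gamma\Big)\frac r{r+\pi^2}.\tag{13}$$

The failure occurs where the basis is most economical. It is not a cost of choosing $f$, because a single shrinkage vector works throughout $\Theta_0$.

**3.2. Enough Replicates.** For the remaining results, put
$$\delta=p^{-1/(8A)},\qquad m=\lceil\delta p\rceil,\qquad q=p-m.\tag{14}$$
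The construction starts from an accurate estimate of $\Sigma_{[q]}$ and a crude upper bound for $\Sigma$.

**Lemma 1.** *Assume (4) and (5). From the residuals, leaving at least $cn$ of them unused, one can compute $\hat S\in\mathcal T_q(K)$ and a matrix $G_1$ with $I\preceq G_1\preceq CKI$ such that*
$$(1-\delta)\Sigma_{[q]}\preceq\hat S\preceq(1+\delta)\Sigma_{[q]},\tag{15}$$
$$\Sigma\preceq G_1\preceq8(n/\log p)\Sigma.\tag{16}$$
*The probability that (15) or (16) fails is $o(p^{-k})$ for every fixed $k$, uniformly over $\Sigma\in\mathcal T_p(K)$.*

Put $B=[\hat S^{-1/2}]_0$. The next theorem shows that $B$ can stand in for $\Sigma^{-1/2}$ outside a small subspace. That subspace does not depend on the unknown last $m$ autocovariances.

**Theorem 2.** *Assume (4). To every $\hat S\in\mathcal T_q(K)$ there corresponds a subspace $H_0\subset R^p$, of dimension at most $Cp/\log p$, with the following property. For every $\Sigma\in\mathcal T_p(K)$ that satisfies (15),*
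$$|(\Sigma^{1/2}B-I)w|\le C|w|/\log p\qquad\text{for all }w\perp H_0.\tag{17}$$

To return to the original coordinates, we use weighted least squares for a linear covariance structure, as in Anderson [1]. Given a positive definite $G$, let $T_1,\dots,T_p$ be a basis of the symmetric Toeplitz matrices that is orthonormal for the inner product $\operatorname{tr}(G^{-1}SG^{-1}T)$. Define
$$Y_G(y)=\sum_k(y'G^{-1}T_kG^{-1}y)\,T_k,\qquad D_G=\sum_kT_kG^{-1}T_k.\tag{18}$$
The estimator is built in four steps.

1. Put $G_2=2\operatorname{diag}(2\hat S,KI_m)$ and $G=2(G_1^{-1}+G_2^{-1})^{-1}$. Let $\tilde\Sigma$ be the average of $Y_G(y_i)$ over the unused residuals.
2. Let $H$ be spanned by $H_0$ and the eigenvectors of $BD_GB$ whose eigenvalues exceed $(\log p)^{1/2}$.
3. Project the columns of $U$ onto $H^\perp$ and apply Gram–Schmidt in order, discarding zero vectors. Call the resulting matrix $V$.
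4. Put $\hat z=V'By_0$, and let $\hat f$ minimize $\operatorname{ave}[f^2+(1-f)^2(\hat z^2-1)]$ over $\mathcal F_M$.

Finally, set
$$\hat\mu_S=\bar x-n^{-1/2}\,\tilde\Sigma BV\operatorname{diag}(1-\hat f)\hat z.\tag{19}$$
This estimator uses $K$, $A$ and $\epsilon$, but not $r$.

**Theorem 3.** *Assume (4) and (5). For every $r>0$,*
$$\limsup_{p\to\infty}\ \sup_U\ \sup_\Theta\ [R(\hat\mu_S,\mu,\Sigma)-\tau_M(\xi^2)]\le0.\tag{20}$$

On the subset of $\Theta$ where $\xi_i=0$ for $i>bp$, we have $\tau_M(\xi^2)\le rb/(r+b)$. This is Pinsker's asymptotic minimax bound for known $\Sigma$; see [15] and [2, Theorem 1]. Under (4) and (5), $\hat\mu_S$ therefore attains that bound for every $r>0$ and $b\in[0,1]$.

If $K/p^2\to\infty$, the first condition in (6) follows from the second, and Theorems 1 and 3 give a sharp threshold at $n=p/2$. For smaller $K$, they leave a gap of at most a factor $\log^3p$. Theorem 1 does not assert that every basis is as difficult as $U_{\rm pol}$.

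## 4. PROOFS

We use three published probability bounds.

(a) If $\check z\sim N_k(\xi,I)$, then both $\operatorname{ave}[f^2+(1-f)^2(\check z^2-1)]$ and $\operatorname{ave}[(f\check z-\xi)^2]$ approximate $\rho(f,\xi^2)$. For each, the expected supremum over $\mathcal F_M$ of the absolute error tends to zero as $k\to\infty$, uniformly over bounded $\operatorname{ave}(\xi^2)$. See Beran and Dümbgen [3] and [2, (43), (46)].

(b) Let $Z_1,\dots,Z_k$ be i.i.d. symmetric matrices of order at most $p$, with $\|EZ_1^2\|\le v$. Put $\omega(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\hat Z=\frac v{k\lambda}\sum_i\omega(\lambda Z_i/v)$. By Minsker [13, Theorem 3.1],
$$P(\|\hat Z-EZ_1\|\ge\lambda)\le2p\exp(-k\lambda^2/2v).$$

(c) For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $l^{1/2}+t$ of $k^{1/2}$, with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13].

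**Proof of Theorem 1.** We use the notation of Section 2. The argument is the integration by parts behind the van Trees inequality [9], applied along directions that depend on the data. Since residuals can be discarded, we may assume $n\ge\log^3p$.

*The prior.* Let $\Pi(s)$ have density $s^{-1}\cos^2(\pi x/2s)$ on $[-s,s]$. Its Fisher information is $\pi^2/s^2$. Give $\beta$ independent $\Pi(s)$ coordinates, with $s^2=r\sigma^2p/m$.

Independently, put $\alpha=O\vartheta$, where $\vartheta$ has independent $\Pi((np)^{-1/2})$ coordinates and $O$ is the orthogonal matrix with entries $d^{-1/2}(\cos+\sin)(2\pi jk/d)$. Each column of $O$, read as a polynomial, is a combination of two Dirichlet kernels. The moduli of these polynomials sum to at most $Cd^{1/2}\log d$ on the unit circle. Hence $\max|a-1|\le Cn^{-1/2}\log p$, which gives (8).

Let $\Theta_0$ be the rescaled support of this prior. The first assertion of the theorem is then (12). Expectations below include the prior.

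*The directions.* Put $W_i=W(y_i^\circ)$. Let $Q$ be the orthogonal projection onto the common null space of $W_1,\dots,W_{n-1}$. Since $nm\le npK^{-1/2}+n$,
$$\operatorname{rank}Q\ge d-nm\ge(1/2-\gamma-o(1))p.$$
For the unit vectors $e_1,\dots,e_m$ of $R^m$, define
$$h_t=QW_0'e_t,\qquad M=W_0QW_0',\qquad\partial_t=h_t'\nabla_\alpha+(Me_t)'\nabla_\beta.\tag{21}$$

The joint density of parameters and data is the product of the prior density, the $N_q(0,\Gamma_\alpha)$ densities of the $y_i^\circ$, and the $N_m(0,\sigma^2I)$ densities of
$$\Lambda_\alpha y_0-\beta,\ \Lambda_\alpha y_1,\ \dots,\ \Lambda_\alpha y_{n-1}.$$
By (9) and (21), $\partial_t$ annihilates these last $n$ vectors. Applying $\partial_t$ to the log joint density therefore gives
$$S_t=h_t'\Big(\dot l_\alpha+\sum_{i=0}^{n-1}\dot l_i\Big)+(Me_t)'\dot l_\beta.\tag{22}$$
Here $\dot l_\alpha,\dot l_\beta$ are the prior scores, and $\dot l_i$ is the score of $y_i^\circ$ with respect to $\alpha$.

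*The first term of (22).* The derivatives of $|a|^{-2}$ with respect to the $\alpha_j$ are uniformly bounded. Thus coordinate $j$ of $\dot l_i$ has the form $g'\Omega_jg-\operatorname{tr}\Omega_j$, where $g=\Gamma_\alpha^{-1/2}y_i^\circ$ is standard normal and $\|\Omega_j\|\le C$. Consequently,
$$E\Big|\dot l_\alpha+\sum_{i\ge1}\dot l_i\Big|^2\le Cnp^2.$$
Given $\alpha$ and the residuals, $h_t$ is centered Gaussian with covariance at most $CI$. Its inner product with the vector just displayed therefore has second moment at most $Cnp^2$.

For $i=0$, write the coordinates of $h_t$ as $v_j'g$, where the matrix with rows $v_j'$ has bounded operator norm. Decomposing into Hermite polynomials of degrees three and one gives
$$E[(h_t'\dot l_0)^2\mid\alpha,Q]\le6\Big|\sum_jv_j\otimes\Omega_j\Big|^2+4\Big|\sum_j\Omega_jv_j\Big|^2\le Cp^2.$$
Summed over $t$, the second moments of the first term of (22) are thus at most $Cmnp^2$.

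*The second term of (22).* Given $\alpha$ and $Q$, each row of $W_0$ has covariance $2I+o(1)$ in operator norm. Hence
$$\bar D:=E\operatorname{tr}M\ge2mp\,(1/2-\gamma-o(1)).\tag{23}$$
For a unit vector $w\in R^m$, each coordinate of $W_0'w$ has conditional variance at most $4\|\Gamma_\alpha\|$. Therefore
$$\|E[M\mid\alpha,Q]\|\le4d\|\Gamma_\alpha\|=(2+o(1))p.$$
Each entry of $M$ is a Gaussian quadratic form whose matrix has bounded operator norm, so its conditional variance is at most $Cp$. Since $m=o(p)$,
$$E|M|^2\le(2+o(1))p\bar D+Cm^2p=(2+o(1))p\bar D.$$

The vector $\beta$ is independent of $M$, so the second moments of the second term sum to $\pi^2s^{-2}E|M|^2$. Moreover, $mnp^2=o(m\bar D/\sigma^2)$ by (23), because $np/(mK)\le n/K^{1/2}\to0$. Minkowski's inequality now yields
$$\sum_tES_t^2\le(2+o(1))\frac{\pi^2m\bar D}{r\sigma^2}.\tag{24}$$

*Integration by parts.* Let $\hat\theta=n^{1/2}\hat\mu$ have finite Bayes risk. Put
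$$\Psi=\Lambda_\alpha\hat\theta-\beta,\qquad R_1=p^{-1}E|\hat\theta^\circ|^2,\qquad R_2=(p\sigma^2)^{-1}E|\Psi|^2.$$
By (10), the Bayes risk is at least $(1-o(1))(R_1+R_2)$.

For fixed data, $\partial_t$ has constant coefficients, and the prior density vanishes on the boundary of its support. Hence $E\Psi_tS_t=-E\partial_t\Psi_t$. Summing over $t$ gives
$$\sum_tE\Psi_tS_t=\bar D-E\operatorname{tr}[W(\hat\theta^\circ)QW_0'].$$
We have $|W(\hat\theta^\circ)|^2\le2m|\hat\theta^\circ|^2$ and $E|W_0Q|^2=\bar D$. Apply Cauchy–Schwarz to both sides, use (24), and divide by $(2mp\bar D)^{1/2}$. The result is
$$\Big(\frac{\bar D}{2mp}\Big)^{1/2}\le R_1^{1/2}+(1+o(1))\,\pi r^{-1/2}R_2^{1/2}.$$
The square of the right side is at most $(1+\pi^2/r+o(1))(R_1+R_2)$. Together with (23), this proves (13). ∎

We now return to the notation (14). Identify $\mathbb C^k$ with the space $\mathcal P_k$ of polynomials of degree less than $k$, so that $|u|$ is the norm of the coefficient vector. For a positive definite Toeplitz matrix $G$, write
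$$\langle u,v\rangle_G=\bar v'Gu=\int u\bar v\,d\nu,\qquad|u|_G^2=\langle u,u\rangle_G,$$
where $\nu$ is the spectral measure, on the unit circle, of the autoregressive extension of $G$. Let $\varphi_j$ be the orthonormal polynomials of $\nu$. They have real coefficients. Put $\varphi_j^*(z)=z^j\varphi_j(1/z)$.

We need the following facts from Simon [17, Sections 1.5 and 3.2], stated for $\nu$ of mass one. The transfer matrix $\Phi_j(z)$ of the Szegő recursion is obtained from $\Phi_0=I_2$ by $j$ left multiplications, each by a matrix with determinant $z$ and entries of degree at most one. For $j\ge1$, it sends $(1,1)'$ to $(\varphi_j,\varphi_j^*)'$ and $(1,-1)'$ to $(\psi_j,-\psi_j^*)'$, where
$$\psi_j(z)=\int\frac{w+z}{w-z}\,[\varphi_j(w)-\varphi_j(z)]\,d\nu(w).\tag{25}$$

**Lemma 2.** *Let $G\in\mathcal T_p(p^{A+2})$, $0\le k<p$, $l\ge1$, $J\ge1$ and $|z_0|=1$. There is a linear map $u\mapsto u_0$ from $\operatorname{span}\{\varphi_j:k\le j<\min(k+l,p)\}$ into $\mathcal P_J\varphi_k+\mathcal P_J\varphi_k^*$ such that*
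$$|u(z)-u_0(z)|\le p^C|u|\,\frac{(l|z-z_0|)^J}{J!}\tag{26}$$
*whenever $l|z-z_0|\le1$ and $|z|\le1+2/p$. The constant $C$ does not depend on $J$.*

*Proof.* Normalizing $\nu$ changes norms by at most a power of $p$. The eigenvalue bounds on $G$ show that the $\varphi_j$ and their derivatives are at most $p^C$ on $|z|\le1+2/p$. By (25), $\|\Phi_j\|\le p^C$ on the circle. Since $|\det\Phi_k|=1$ there, also $\|\Phi_j\Phi_k^{-1}\|\le p^C$.

The entries of $\Phi_j\Phi_k^{-1}$ are polynomials of degree at most $j-k$. Hence $u=g_1\varphi_k+g_2\varphi_k^*$, where $g_1,g_2\in\mathcal P_l$ depend linearly on $u$ and are bounded by $p^C|u|$ on the circle. Replace them by their Taylor polynomials of degree $J-1$ at $z_0$. Bernstein's inequality bounds their $i$-th derivatives at $z_0$ by $l^ip^C|u|$, which gives (26). ∎

**Proof of Lemma 1.** We combine standard devices: spatial smoothing [16], forward–backward averaging [14], and preconditioning along a decreasing sequence of ridges, in the spirit of [12].

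*A variance bound.* Let $G\in\mathcal T_p(p^{A+2})$. Consider at most $l$ consecutive $\varphi_j$ with $j<p$, and an arc $\mathcal I$ of length at most $1/l$. Restriction from their span to $L^2(\mathcal I,\nu)$ is a contraction. By Lemma 2 with $J=\lceil\log p\rceil$, it lies within $1/p$ of an operator of rank at most $2J$. Its squared Hilbert–Schmidt norm therefore satisfies
$$\sum_j\int_{\mathcal I}|\varphi_j|^2\,d\nu\le C\log p.\tag{27}$$

For real $u,v\in\mathcal P_{p-l+1}$, define the $p\times p$ matrix $\Xi_l(u,v)=l^{-1}\sum_{i<l}(z^iu)(z^iv)'$. Expanding the norm gives
$$|G^{1/2}\Xi_l(u,v)G^{1/2}|^2=\iint\Big|l^{-1}\sum_{i<l}(z\bar w)^i\Big|^2|u(z)|^2|v(w)|^2\,d\nu(z)\,d\nu(w).$$
The kernel is at most $\min\{1,4l^{-2}|z-w|^{-2}\}$. Sum (27) over arcs and over blocks of $l$ indices. For any $l'$ consecutive indices $j\le p-l$, this gives
$$\sum_j|G^{1/2}\Xi_l(u,\varphi_j)G^{1/2}|^2\le C(1+l'/l)(\log p)\,|u|_G^2.\tag{28}$$

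*An unbiased estimate of $\Sigma_{[q]}$.* For a residual $y$, let $y^{(i)}$ consist of coordinates $i+1,\dots,i+q$, and put $Y=m^{-1}\sum_{i<m}y^{(i)}y^{(i)\prime}$. Then $EY=\Sigma_{[q]}$ and $u'Yv=y'\Xi_m(u,v)y$.

Take $G=\Sigma+tI$ with $0\le t\le K$. The variance of $y'\Xi y$ is at most $2|G^{1/2}\Xi G^{1/2}|^2$, and $G_{[q]}^{-1}=\sum_{j<q}\varphi_j\varphi_j'$. Thus (28) gives
$$E[(Y-\Sigma_{[q]})G_{[q]}^{-1}(Y-\Sigma_{[q]})]\preceq C\delta^{-1}(\log p)\,G_{[q]}.\tag{29}$$

*An unbiased estimate of $\Sigma$.* For any $G\succeq\Sigma$, Toeplitz or not, the coefficients of $Y_G(y)$ in (18) have covariance matrix at most $2I$. It follows that
$$EY_G=\Sigma,\qquad E[(Y_G-\Sigma)G^{-1}(Y_G-\Sigma)]\preceq2D_G,\qquad\operatorname{tr}(G^{-1}D_G)=p.\tag{30}$$

Now let $G\in\mathcal T_p(3K)$, and let $u\in\mathcal P_{\lceil p/2\rceil}$ be real. We have $u'D_Gu=\sum_j\sum_k(\varphi_j'T_ku)^2$. Group the indices $j$ according to $2^i\le p-j<2^{i+1}$, and use $l=\lceil2^{i-1}\rceil$ for group $i$. Because $T_k$ is Toeplitz,
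$$\varphi_j'T_ku=\operatorname{tr}[T_k\Xi_l(u,\varphi_j)].$$
Bessel's inequality and (28) bound the contribution of each group by $C(\log p)|u|_G^2$. Reversal of coordinates commutes with $G$ and every $T_k$, so the same bound holds for $u$ supported on the second half of the coordinates. Splitting an arbitrary vector into its two halves gives
$$\|D_G\|\le CK\log^2p.\tag{31}$$

*Iteration.* Let $k$ be $q$ or $p$. Suppose we have a matrix $G\in\mathcal T_k(3K)$ satisfying
$$\Sigma_{[k]}+tI\preceq G\preceq4(\Sigma_{[k]}+tI).\tag{32}$$
Initially $t=K$ and $G=2KI$. Put $Z=G^{-1/2}YG^{-1/2}$ if $k=q$, and $Z=G^{-1/2}Y_GG^{-1/2}$ if $k=p$. By (29)–(32), $\|EZ^2\|$ is at most $C\delta^{-1}\log p$ in the first case and $C(K/t)\log^2p$ in the second.

Let $\eta\le1/2$. Apply (b), with accuracy $\eta/16$, to at least $cn/\log p$ fresh residuals. Choose $\tilde S\in\mathcal T_k(K)$ to minimize $\|G^{-1/2}\tilde SG^{-1/2}-\hat Z\|$. Outside the exceptional event in (b),
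$$\pm(\tilde S-\Sigma_{[k]})\preceq(\eta/8)G\preceq(\eta/2)(\Sigma_{[k]}+tI).\tag{33}$$
Then $2\tilde S+tI$ satisfies (32) with $t/2$ in place of $t$, and we repeat. Each of the two runs below takes $O(\log p)$ rounds.

For $k=q$, take $\eta=\delta$ and let $\hat S$ be the output of the first round with $t\le1$. Then (33) gives (15). Since $n\ge\delta^{-4}$ by (4) and (5), each round fails with probability at most $2p\exp(-c\delta^{-1}/\log^2p)$.

If $n\ge K^{1/2}\log^3p$, also run the iteration with $k=p$ and $\eta=1/2$, for as long as $t\ge t_*=K^{1/2}\log^2p$. Each round fails with probability at most $2p\exp(-c\log^2p)$. The final preconditioner $G_1$ satisfies $\Sigma\preceq G_1\preceq8t_*\Sigma$, which implies (16). Allot a third of the residuals to each run.

Otherwise $n\ge(1/2+\epsilon)p$. The vectors that are symmetric and antisymmetric under reversal form two $\Sigma$-invariant subspaces, each of dimension at most $\lceil p/2\rceil$. Form the sample covariance matrix on each subspace from $\lceil(1+\epsilon)p/2\rceil$ residuals. By (c), a constant multiple $G_1$ of their direct sum satisfies $\Sigma\preceq G_1\preceq C\Sigma$ with probability at least $1-4e^{-cp}$. Replace $G_1$ by $KI$ if its spectrum leaves $[1,CK]$. At least $cn$ residuals remain, and we use half of them for $\hat S$. ∎

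Theorem 2 rests on a local stability property. Fix an integer $J\ge1$. For a positive definite Toeplitz matrix $F=(c_{i-j})$ of order $q$, define
$$\mathcal N(F)=\Big\{u\in\mathcal P_{q+J}:\ \sum_jc_{i-j}u_j=0\ \text{ for }J\le i<q\Big\}.\tag{34}$$
Only lags that occur in $F$ appear in these equations. The equations are linearly independent, so $\dim\mathcal N(F)=2J$. They say that $u$ is orthogonal to $z^J\mathcal P_{q-J}$ in $L^2(\nu)$, for any measure $\nu$ that represents $F$.

**Lemma 3.** *Let $F\in\mathcal T_q(p^{A+2})$, and let $\hat F$ be Toeplitz with $(1-\delta)F\preceq\hat F\preceq(1+\delta)F$. Let $\mathcal I$ be a closed arc of length at most $7p^{-1}\log^3p$, and let $\mathcal I^+$ be its closed $2/p$-neighborhood in $\mathbb C$. For every $u\in\mathcal N(F)$ there is $\hat u\in\mathcal N(\hat F)$ such that*
$$\max_{\mathcal I}|u(z)-\hat u(z)|\le\delta(\log p)^C\max_{\mathcal I^+}|u(z)|.\tag{35}$$
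*Here $C$ may depend on $J$.*

*Proof.* Normalize so that $\max_{\mathcal I^+}|u(z)|=1$. For $w\in\mathcal I$, put $\chi_w(z)=(pz-(p+1)w)^J$. On the unit circle, $|\chi_w|\ge1$, and any two of the functions $|\chi_w|$ agree within a factor $(\log p)^C$.

*An extremal polynomial.* Fix $w_0\in\mathcal I$, and let
$$\lambda=\max\{|g(z)|:\ z\in\mathcal I,\ g\in\mathcal P_{q-J},\ |\chi_{w_0}g|_F=1\}.\tag{36}$$
Let the maximum be attained by $g_0$ at $z_1$. Testing a constant polynomial shows that $\lambda\ge p^{-C}$. Reflecting zeros in the circle preserves the modulus on the circle, so we may assume that all zeros of $g_0$ lie in the closed unit disc.

Put $z_2=(1+1/p)z_1$. Every zero of $g_0$ is at least as far from $z_2$ as from $z_1$, so $|g_0(z_2)|\ge\lambda$. On the disc $|z-z_2|<1/p$, the polynomial $g_0$ has no zeros. It is bounded there by $e^2p^{1/2}$, because its coefficient vector has norm at most 1. Harnack's inequality, applied to $\log(e^2p^{1/2}/|g_0(z)|)$, gives
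$$|g_0(z)|\ge\lambda/2\qquad\text{for }|z-z_2|\le c/(p\log p).\tag{37}$$

*Division.* Put $\chi=\chi_{z_1}$ and $\chi^*(z)=[p(1-\bar z_2z)]^J$. Then $\chi^*=z^J\bar\chi$ on the circle, and $|\chi^*(z)|\ge1$ for $|z|\ge1$.

Let $g_1$ be the Taylor polynomial of degree $J-1$ of $u/(\chi^*g_0)$ at $z_2$. By (37) and Cauchy's estimates, $|g_1(z)|\le(\log p)^C\lambda^{-1}|\chi(z)|$ on the circle. Hence $v_1=g_0g_1\in\mathcal P_q$ satisfies $|v_1|_F\le(\log p)^C/\lambda$, and $\chi$ divides $u-\chi^*v_1$.

The reversed polynomial $z^{q+J-1}\overline{u(1/\bar z)}$ is bounded by $e^2$ on the disc in (37). Apply the same construction to it and reverse the result. This gives $v_2\in\mathcal P_q$, with the same bound as $v_1$, such that $\chi^*$ divides $u-\chi v_2$. Since $\chi$ and $\chi^*$ are coprime,
$$u=\chi^*v_1+\chi v_2+\chi\chi^*v\qquad\text{for some }v\in\mathcal P_{q-J}.\tag{38}$$

*Perturbation.* A polynomial of the form (38) belongs to $\mathcal N(F)$ exactly when
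$$\langle v_1+\chi v,\chi g\rangle_F+\langle v_2,\chi^*g\rangle_F=0\qquad\text{for all }g\in\mathcal P_{q-J}.\tag{39}$$
Taking $g=v$ shows that $|\chi v|_F\le|v_1|_F+|v_2|_F$.

Keep $v_1,v_2$ fixed, and let $\hat v$ solve the positive definite system (39) with $\hat F$ in place of $F$. Substituting $\hat v$ in (38) defines $\hat u\in\mathcal N(\hat F)$. Subtract the two systems and take $g=\hat v-v$ to obtain
$$|\chi(\hat v-v)|_F\le4\delta(|v_1|_F+|v_2|_F)\le\delta(\log p)^C/\lambda.$$
By (36), $|\hat v(z)-v(z)|\le\delta(\log p)^C$ on $\mathcal I$. Since $|\chi\chi^*|\le(\log p)^C$ there, (35) follows. ∎

**Proof of Theorem 2.** Let $s$ range over a grid in $[1/p,pK]$ with spacing $1/\log p$ on the logarithmic scale. The grid has $O(\log^2p)$ points. Put
$$g(\lambda)=\frac1{\pi\log p}\sum_s\frac{s^{1/2}}{\lambda+s}.$$
Then $\lambda^{1/2}g(\lambda)$ is a truncated Riemann sum for $\int[2\pi\cosh(x/2)]^{-1}dx=1$. Its error is $O(1/\log p)$ uniformly on $[1,K]$. By (15), $\|B\Sigma^{1/2}\|^2\le2$. Hence
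$$\big\|(I-B\Sigma^{1/2})-(g(\Sigma)-[g(\hat S)]_0)\Sigma^{1/2}\big\|\le C/\log p.\tag{40}$$

Fix a grid point $s$. Put $G=\Sigma+sI$, $F=G_{[q]}$ and $\hat F=\hat S+sI$, and let $\varphi_j$ be the orthonormal polynomials of $G$. By (15),
$$s^{1/2}\big\|[F^{-1}-\hat F^{-1}]_0\Sigma^{1/2}\big\|\le2\delta.\tag{41}$$
For a unit vector $\zeta\in R^p$, let $u=s^{1/2}(G^{-1}-[F^{-1}]_0)\Sigma^{1/2}\zeta$. This is the $G$-orthogonal projection of $s^{1/2}G^{-1}\Sigma^{1/2}\zeta$ onto $\operatorname{span}(\varphi_q,\dots,\varphi_{p-1})$. In particular, $|u|\le s^{-1/2}|u|_G\le1$.

Partition the $p$-th roots of unity into $O(p/\log^3p)$ runs of at most $\log^3p$ consecutive points. Let $\mathcal I$ range over the arcs spanned by these runs. Apply Lemma 2 with $k=q$, $l=m$ and $z_0\in\mathcal I$. On $\mathcal I^+$ we have $m|z-z_0|\le\delta^{1/2}$. Thus a fixed $J$, depending only on $A$, gives $|u(z)-u_0(z)|\le1/p$ on $\mathcal I^+$.

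Both $\varphi_q$ and $\varphi_q^*$ are orthogonal to $z,\dots,z^{q-1}$, so $u_0\in\mathcal N(F)$. Lemma 3 supplies $\hat u_{\mathcal I}\in\mathcal N(\hat F)$ with
$$\max_{\mathcal I}|u(z)-\hat u_{\mathcal I}(z)|\le2/p+\delta(\log p)^C\max_{\mathcal I^+}|u(z)|.\tag{42}$$
By subharmonicity, $|u(z)|^2$ is at most its average over the disc of radius $1/p$ about $z$. The $3/p$-neighborhoods of the arcs have bounded overlap and lie in an annulus of width $6/p$. The integral of $|u(z)|^2$ over that annulus is at most $C/p$. Therefore
$$\sum_{\mathcal I}\max_{\mathcal I^+}|u(z)|^2\le Cp.\tag{43}$$

Let $H_s$ consist of those polynomials in $\mathcal P_p$ that agree, on each run of roots of unity, with some member of $\mathcal N(\hat F)$. This space depends only on $\hat S$ and $s$, and has dimension $O(p/\log^3p)$. Discrete Parseval, (42) and (43) show that $u$ is within Euclidean distance $\delta(\log p)^C$ of $H_s$.

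Let $H_0$ be spanned by the real and imaginary parts of the coefficient vectors in all the $H_s$. Its dimension is $O(p/\log p)$. Let $P_0$ be the projection onto $H_0^\perp$. Summing over $s$ and using (41), we obtain
$$\big\|P_0(g(\Sigma)-[g(\hat S)]_0)\Sigma^{1/2}\big\|\le\delta(\log p)^C.$$
With (40), this gives $\|P_0(B\Sigma^{1/2}-I)\|\le C/\log p$. Transposition proves (17). ∎

**Proof of Theorem 3.** The matrices $\hat S$, $G$ and their inverses always have norms at most $p^C$, and $|\theta|^2\le rKp$. By (18) and (19), the loss has second moment at most $p^C$. The exceptional event of Lemma 1 therefore contributes $o(1)$ to the risk. Condition on $\hat S$ and $G_1$ satisfying (15) and (16). All bounds below are uniform in these matrices, in $U$, and over $\Theta$.

Since $\Sigma\preceq2\operatorname{diag}(\Sigma_{[q]},KI_m)\preceq G_2$, the definition of $G$ gives
$$\Sigma\preceq G\preceq16(n/\log p)\Sigma,\qquad BGB\preceq8I.\tag{44}$$
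By (30), $\operatorname{tr}(BD_GB)\le8p$. Hence $h=\dim H=o(p)$. For $w\perp H$, (30) and (44) yield
$$E|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)Bw|^2\le\frac{16n}{\log p}\cdot\frac2{cn}\,w'BD_GBw\le\frac{C|w|^2}{(\log p)^{1/2}}.$$
Combining this with Theorem 2 gives
$$E|\Sigma^{-1/2}\tilde\Sigma Bw-w|^2=o(1)|w|^2\qquad\text{for }w\perp H.\tag{45}$$

Put $\zeta=\Sigma^{-1/2}y_0$, $\check z=V'\zeta$ and $\tilde\xi=E\check z$. Then $\check z\sim N_{p-h}(\tilde\xi,I)$, with $\operatorname{ave}(\tilde\xi^2)\le2r$. Theorem 2 also gives
$$E|\hat z-\check z|^2=E|V'(B\Sigma^{1/2}-I)\zeta|^2=o(p).\tag{46}$$
Because $\tilde\Sigma$ is independent of $y_0$, we may apply (45) to $w=V\operatorname{diag}(1-\hat f)\hat z$. From (19) and (46),
$$n^{1/2}\Sigma^{-1/2}(\hat\mu_S-\mu)=(I-VV')(\zeta-E\zeta)+V(\hat f\check z-\tilde\xi)+\varepsilon_p,\qquad E|\varepsilon_p|^2=o(p).\tag{47}$$
The first term on the right has expected squared norm $h=o(p)$.

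By (46), replacing $\hat z$ by $\check z$ changes the criterion that defines $\hat f$ by an amount whose supremum over $f$ has expectation $o(1)$. Result (a) therefore implies
$$E|\hat f\check z-\tilde\xi|^2\le(p-h)\tau_M(\tilde\xi^2)+o(p).\tag{48}$$

It remains to compare the two oracle risks. The span of $H$ and the first $k$ columns of $V$ contains the first $k$ columns of $U$. Hence
$$\sum_{i>k}\tilde\xi_i^2\le\sum_{i>k}\xi_i^2\qquad\text{for every }k\ge0.$$
For $f\in\mathcal F_M$, the sum $\sum_i(1-f_i)^2\xi_i^2$ is a nonnegative combination of such tail sums. Restricting $f$ to its first $p-h$ coordinates shows that $(p-h)\tau_M(\tilde\xi^2)\le p\,\tau_M(\xi^2)$. Together with (47) and (48), this proves (20). ∎
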